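\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mean}{mean}

\title{Parameter Estimation in Imbalanced Gaussian Mixtures\\
with Malicious Noise, by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Marecek bounded the number of samples needed to estimate both means of
an imbalanced mixture of two Gaussians in the presence of arbitrary noise.
We give a short proof of their theorem, with the same error bounds and fewer
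samples. One threshold and two binomial counts replace their analysis of order
statistics, for spherical and non-spherical covariances alike. We also prove
the single-Gaussian estimates that we need, so that only standard concentration
inequalities are quoted. Two constants in the printed hypotheses have to be
corrected, and we show that without either correction the statement fails for
every algorithm.
\end{abstract}

\section{Introduction}

The mean of one Gaussian can be estimated in polynomial time even when a
constant fraction of the sample is arbitrary \cite{LRV,DKKLMS}. The recursive
estimator of Lai, Rao, and Vempala \cite{LRV} has since been re-analysed
\cite{PSBR,BMD}, and for identity covariance the optimal error is attainable in
almost linear time \cite{DKPP}. For mixtures, there are general robust
algorithms \cite{BDJKKV,LM}, as well as list-decoding algorithms for rare
components \cite{Dmitriev}. Their analyses are long, and their sample bounds
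are far from linear in the dimension. Xu and Marecek \cite{XM} obtained explicit
bounds, nearly linear in the spherical case, for the following problem.

\begin{defi}[Noisy 2-GMM]\label{def:P1}
Each of $m$ points in $\R^n$, $n\ge2$, independently receives a label
$j\in\{1,2,3\}$ with probability $w_j>0$. A point with label $j\le2$ is a fresh
draw from $\cN(\mu_j,\Sigma)$, where $\Sigma\succ0$. A point with label $3$ is
noise. Given $w_1$ and the unlabelled points, estimate $\mu_1$ and $\mu_2$.
\end{defi}

The noise may follow any distribution, or be chosen by an adversary who knows
the parameters and all earlier points. Each Gaussian has to outweigh what
follows it:

\medskip\noindent\textbf{Assumption 1.}
$w_3\le(1-\gamma)w_2$ and $w_2+w_3\le(1-\gamma)w_1$, for a fixed
$\gamma\in(0,1)$.
\medskip

The method of \cite{XM} estimates the dominant Gaussian, discards the points
closest to it in Mahalanobis distance, and estimates the mean of the rest.
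Both estimates are taken from \cite{LRV}, and the work lies in analysing the
filter. That analysis uses Bayes' rule, double sums over order statistics of the
two components, and non-central chi-squared bounds, once for each type of
covariance. We know of no other proof of the theorem. Our contributions are:
\begin{itemize}
\item A two-paragraph analysis of the filter, which covers both types of
covariance (Lemma~\ref{lem:filter}). It dispenses with two of the three terms
in the sample bound of \cite{XM}, and with the trace terms in their separation
condition.
\item Short proofs of the single-Gaussian estimates, which \cite{XM} quote.
Our mean estimate allows for the Gaussian points that the filter deletes,
which the noise model of \cite{LRV} does not.
\item Examples showing that the two corrections we make to the printed
hypotheses are needed (Section~\ref{sec:sens}).
\end{itemize}

The estimate--filter--estimate scheme is due to \cite{XM}. Halving the
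dimension, damping around a coordinate-wise median, and treating a covariance
as a mean are due to \cite{LRV}. Our trimming rules are Rousseeuw's least
trimmed squares and the shortest half \cite{Rousseeuw}. Separating Gaussians by
concentration of distances is classical \cite{DS}, and Dmitriev et al.\
\cite{Dmitriev} also ask their mean estimators to tolerate the loss of a few
inliers.

\section{The Algorithm}

Algorithm~\ref{alg1} follows the plan of \cite{XM}. It uses fresh samples at
each step, and it keeps slightly more than a fraction $1-w_1$ of the points.
The subroutines COV and MEAN are listed in Appendix~\ref{app:alg}. Put
\[
w=1-w_1,\qquad r=\lfloor\log_2n\rfloor+1,\qquad
M=\lfloor m/(8r)\rfloor,\qquad h=10\sqrt{wM\log n}.
\]

\begin{algorithm}[H]
\caption{Estimation of both means}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_1,\dots,x_m$ and $w_1$.
\ENSURE $\hat\mu_1,\hat\mu_2$.
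\STATE Let $\hat\Sigma=\mathrm{COV}(x_1,\dots,x_{\lfloor m/2\rfloor})$ and
$s^2=\|\hat\Sigma\|$.
\STATE From the remaining points, form consecutive batches $B_1,\dots,B_{4r}$
of size $M$.
\STATE Let $\hat\mu_1=\mathrm{MEAN}(B_1,\dots,B_{2r};s)$ and
$l(x)=(x-\hat\mu_1)^T\hat\Sigma^{-1}(x-\hat\mu_1)$.
\STATE For $i>2r$, let $B_i'$ consist of the $\lfloor wM+h\rfloor$ points of
$B_i$ with the largest values of $l$.
\STATE Let $\hat\mu_2=\mathrm{MEAN}(B'_{2r+1},\dots,B'_{4r};s)$.
\end{algorithmic}
\end{algorithm}

The running time is polynomial in $m$ and $n$. For given mixing coefficients
and the sample size below, it is therefore polynomial in $n$ and $1/\epsilon$.

\section{The Sample Complexity}

We write $\|\cdot\|$ for the Euclidean and operator norms,
$\kappa=\|\Sigma\|\|\Sigma^{-1}\|$ for the condition number, and
$\lambda=(\mu_2-\mu_1)^T\Sigma^{-1}(\mu_2-\mu_1)$ for the separation.
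Implied constants depend on $\gamma$ only.

\begin{thm}[Sample complexity in noisy 2-GMM]\label{thm1}
There is a constant $K=K(\gamma)$ with the following property. Let Assumption~1
hold, let $0<\epsilon\le1$, and put $L=\log\frac1{w_3+\epsilon w_2}$.
With probability at least $1-n^{-10}$, the output of Algorithm~\ref{alg1}
satisfies, for $j=1,2$,
\[
\|\hat\mu_j-\mu_j\|=
\begin{cases}
O\big(\frac{w_{j+1}}{w_j}+\epsilon\big)\,\sigma\sqrt{\log n}
 &\text{if }\Sigma=\sigma^2I,\\[4pt]
O\big(\sqrt{\frac{w_{j+1}}{w_j}}+\epsilon\big)\,\|\Sigma\|^{1/2}\sqrt{\log n}
 &\text{for arbitrary }\Sigma,
\end{cases}
\]
provided that
\begin{enumerate}[(i)]
\item $m\ge Kn\log^2n/(w_2\epsilon^2)$;
\item $\lambda\ge K(\sqrt{nL}+L)$;
\item if $\Sigma$ is not spherical, then $m\ge Kn^2\log n$ and
$\kappa^2w_2\log n\le1/K$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark 1.}
These are the four error bounds of \cite[Theorem~3.1]{XM}. That theorem assumes
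$w_1>w_2>w_3$, a sample bound, and the three conditions of
\cite[Lemma~3.4]{XM}. They compare with our hypotheses as follows.
\begin{itemize}
\item The first term of their sample bound is
$nw_2^{-1}\epsilon^{-2}\log(n/\epsilon)\log n$, with $n+w_2^{-1}$ in place of
$w_2^{-1}$ in the non-spherical case. It alone gives our bounds on $m$.
\item Their third condition requires the least singular value of $\Sigma$
(misprinted there as $\|\Sigma^{-1}\|^{-2}$) to exceed a constant times
$\|\Sigma\|\sqrt{w_2\log n}$. This gives the rest of (iii). It also makes $w_2$
small, which gives the second half of Assumption~1.
\item Their second condition implies
$\lambda\ge c_2\sqrt{n\log(1/\delta)}+\log(1/\delta)$, with an unspecified
constant $c_2$ and $\delta=O(w_3+\epsilon w_2)$. As $w_2$ is small,
$\log(1/\delta)\ge L/2$. This gives (ii) when $L\le n$. It gives (ii) always if
the last term also carries a constant, as it does in their spherical
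Lemma~3.5.
\end{itemize}
Thus we make two corrections. We supply that constant, and we read $w_2>w_3$
with an arbitrary fixed margin $\gamma$. By Proposition~\ref{prop}, the theorem
is false if either correction is left out.

\subsection{Main Steps of the Proof}

The filter lets some foreign points through, and it also removes some points
of the second Gaussian. We use a model that allows both.

\begin{defi}[Noisy batch]\label{def:P2}
A batch is \emph{$(\alpha,\xi)$-noisy} for $\cN(\mu,\Sigma)$ if, conditionally
on the labels and on all earlier data, it arises as follows. Take
$N\ge n/\xi^2$ independent draws from $\cN(\mu,\Sigma)$, delete those in a fixed
set of probability at most $\xi^2$, and insert at most $\alpha N$ arbitrary
points, which may depend on the draws.
\end{defi}

Below, ``with high probability'' (w.h.p.) means outside the failure events of
the concentration bounds used. There are fewer than $100r$ such events in all,
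each of probability at most $n^{-30}$, so their union has probability below
$n^{-10}$. The next two lemmas concern a single Gaussian. They are variants of
results in \cite{LRV}, and are proved in Appendices~\ref{app:mean}
and~\ref{app:cov}.

\begin{lemma}[Mean recovery]\label{lem:mean}
Let $s^2=\Theta(\|\Sigma\|)$. There is a constant $\xi_0\in(0,\gamma/10]$ such
that, given $2r$ batches that are $(\alpha,\xi)$-noisy for $\cN(\mu,\Sigma)$
with $\alpha\le1-\gamma/2$ and $\xi\le\xi_0$, w.h.p.\ $\mathrm{MEAN}$ returns
$\hat\mu$ with
\[
\|\hat\mu-\mu\|=
\begin{cases}
O(\alpha+\xi)\,\sigma\sqrt{\log n}&\text{if }\Sigma=\sigma^2I,\\
O(\min\{\sqrt\alpha,\alpha\sqrt n\}+\xi)\,\|\Sigma\|^{1/2}\sqrt{\log n}
&\text{for arbitrary }\Sigma.
\end{cases}
\]
\end{lemma}

\begin{lemma}[Covariance recovery]\label{lem:cov}
Under Assumption~1, (i), and (iii), w.h.p.\ all eigenvalues of
$\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ are $\Theta(1)$.
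\end{lemma}

\noindent\textbf{Notation.}
Let $\rho=w_3/w_2$ and $\zeta=h/(w_2M)$. The constant $K$ is chosen last, and
implied constants do not depend on it. We have $w_2\le w\le2w_2$ and $w<1/2$.
By (i),
\begin{equation}\label{eq:M}
w_2M=\Omega(Kn\log n/\epsilon^2),\qquad \zeta=O(\epsilon/\sqrt{Kn}).
\end{equation}
In particular $h\le wM$. By Bernstein's inequality, a binomial count with mean
at most $wM$ is then w.h.p.\ within $h$ of its mean.

\begin{lemma}[The filter]\label{lem:filter}
Suppose that Assumption~1, (i), and (ii) hold. Fix $\hat\Sigma$ as in
Lemma~\ref{lem:cov}, and $\hat\mu_1$ with
$\|\Sigma^{-1/2}(\hat\mu_1-\mu_1)\|^2=O(\log n)$. Then w.h.p.\ each $B_i'$ is
$(\alpha,\xi)$-noisy for $\cN(\mu_2,\Sigma)$, where
\[
\xi=\xi_0(\rho+\epsilon)/2,\qquad \alpha=\rho+O(\xi^2+\zeta)\le1-\gamma/2.
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm1}}]
Lemma~\ref{lem:cov} gives $s^2=\Theta(\|\Sigma\|)$. In each of
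$B_1,\dots,B_{2r}$, w.h.p.\ at most $wM+h$ points have a label other than $1$.
By \eqref{eq:M}, these batches are $(\alpha,\xi)$-noisy for
$\cN(\mu_1,\Sigma)$, with no deletions, for
\[
\xi=\xi_0\epsilon\sqrt{w_2},\qquad
\alpha=\frac{wM+h}{w_1M-h}=(1+O(\zeta))\frac w{w_1}\le1-\frac\gamma2.
\]
As $\alpha=O(w_2/w_1)$, Lemma~\ref{lem:mean} gives both bounds for
$\hat\mu_1$. It also gives
$\|\Sigma^{-1/2}(\hat\mu_1-\mu_1)\|^2=O(\kappa w_2\log n)=O(\log n)$, because
either $\kappa=1$ or (iii) applies.

We may therefore apply Lemma~\ref{lem:mean} again, with $\alpha$ and $\xi$ from
Lemma~\ref{lem:filter}. Since $\alpha+\xi=O(\rho+\epsilon)$, the spherical bound
for $\hat\mu_2$ follows. For arbitrary $\Sigma$, note that
$\alpha=O(\rho+\epsilon^2+\zeta)$. If $\zeta\le\rho+\epsilon^2$, then
$\sqrt\alpha=O(\sqrt\rho+\epsilon)$. Otherwise
$\alpha\sqrt n=O(\zeta\sqrt n)=O(\epsilon)$ by \eqref{eq:M}.
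\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:filter}}]
\emph{The threshold.} Let $X_j=\mu_j+\Sigma^{1/2}z$ with $z\sim\cN(0,I)$. Then
\[
l(X_j)=\|u_j\|^2+2\langle u_j,Hz\rangle+\|Hz\|^2,\qquad
u_j=\hat\Sigma^{-1/2}(\mu_j-\hat\mu_1),\quad H=\hat\Sigma^{-1/2}\Sigma^{1/2}.
\]
By the Gaussian tail bound and \cite[Lemma~1]{LaurentMassart}, for any $y>0$,
with probability at least $1-4e^{-y}$,
\[
2|\langle u_j,Hz\rangle|\le2\|u_j\|\|H\|\sqrt{2y}
\le\tfrac12\|u_j\|^2+4\|H\|^2y,
\qquad
\big|\|Hz\|^2-\|H\|_F^2\big|\le2\|H\|^2(\sqrt{ny}+y).
\]
Choose $4e^{-y}=\xi^2w_2$. Then $y=O(L)$, since
$\xi^2w_2\ge(\xi_0/2)^2e^{-2L}$ and $L\ge\log2$. Put $D=\sqrt{nL}+L$. As
$\|H\|=O(1)$, with probability at least $1-\xi^2w_2$,
\[
\tfrac12\|u_j\|^2-O(D)\le l(X_j)-\|H\|_F^2\le\tfrac32\|u_j\|^2+O(D).
\]
Here $\|u_1\|^2=O(\log n)=O(D)$, whereas $\|u_2\|^2=\Omega(\lambda)=\Omega(KD)$.
For large $K$, some $t$ thus lies above the interval for $j=1$ and below the
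interval for $j=2$. The law of $l(X_2)$ is continuous, so we can increase $t$
until
\begin{equation}\label{eq:t}
\Pr(l(X_2)\le t)=\xi^2,\qquad\text{while still}\qquad
\Pr(l(X_1)>t)\le\xi^2w_2.
\end{equation}

\emph{The counts.} Mark a point of $B_i$ if it is noise or if $l>t$ there. The
marks are independent and do not depend on where the noise is placed. By
\eqref{eq:t}, each has probability at most
\[
\xi^2w_2+(1-\xi^2)w_2+w_3=w.
\]
Hence w.h.p.\ at most $wM+h$ points are marked, and so \emph{the filter keeps
every point with $l>t$}. Also w.h.p., at least $(1-\xi^2)w_2M-h$ points have
label $2$ and $l>t$. Thus $B_i'$ is obtained from the $N$ points with label $2$
by deleting those in $\{l\le t\}$ and inserting at most
\[
(wM+h)-\big((1-\xi^2)w_2M-h\big)=(\rho+\xi^2+2\zeta)\,w_2M
\]
points. Finally $N\ge(1-\xi^2-\zeta)w_2M\ge n/\xi^2$ by \eqref{eq:M}. We can
take $\alpha=(\rho+\xi^2+2\zeta)/(1-\xi^2-\zeta)$, which is at most
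$1-\gamma/2$ because $\rho\le1-\gamma$ and $\xi^2,\zeta\le\gamma/100$.
\end{proof}

\noindent\textbf{Remark 2.}
The error in $\hat\Sigma$ can shift $l$ by order $n$, which may far exceed
$\lambda$. However, the offset $\|H\|_F^2$ is the same for both Gaussians, and a
ranking ignores it. This is why a constant-factor estimate of $\Sigma$ suffices
and the two types of covariance need no separate treatment. The threshold $t$
is used only in the analysis.

\section{Sensitivity to the Constants}\label{sec:sens}

We now justify the two corrections of Remark~1. This section is not used in the
proof of Theorem~\ref{thm1}. Take $n=2$ and $\Sigma=I$, fix $\epsilon$, and let
$w_2\to0$ with $w_3=\Theta(w_2)$. Put $R=\sqrt{2\log(w_1/w_2)}$. The printed
hypotheses of \cite{XM} then allow $m=\Theta(1/w_2)$. Their first condition
reads $\lambda\ge R^2+2R+2$, their second asks only for
$\lambda\ge(\frac12+o(1))R^2$, and their third holds. So all three hold
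eventually if $\sqrt\lambda\ge R+1.1$, and the error asserted for $\hat\mu_2$
is $O(1)$.

\begin{prop}\label{prop}
In this setting, let $m=O(1/w_2)$, and suppose that either
\begin{enumerate}[(a)]
\item $w_3=(1-w_2)w_2$ and $\sqrt\lambda\ge R+1.1$ is arbitrary, or
\item $w_3=0.9\,w_2$ and $\sqrt\lambda=R+1.1$.
\end{enumerate}
Then for every estimator there is an instance on which
$\|\hat\mu_2-\mu_2\|\ge\sqrt\lambda\to\infty$ with probability at least
$\frac12-o(1)$.
\end{prop}

The proof is in Appendix~\ref{app:prop}. By (a), no amount of separation makes
up for a missing margin. By (b), a fixed margin does not rescue the printed
coefficient.

For the filter, the larger coefficient is needed however small $w_3/w_2$ is,
even with $\mu_1$ and $\Sigma$ known and unlimited samples. At
$\sqrt\lambda=R+1.1$, the first Gaussian has mass
$w_1e^{-(R-0.1)^2/2}\gg w$ outside the disc of radius $R-0.1$ about $\mu_1$.
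The filter therefore discards this disc, which holds over a tenth of the second
Gaussian (see Appendix~\ref{app:prop}), and points of the first Gaussian take
their place.

\section{Discussion}

The theorem of Xu and Marecek comes down to a count. Almost all of the second
Gaussian lies above a threshold, and the filter has room for everything above
that threshold. Whatever else it keeps can be treated as noise, so one never
needs to know which component a surviving point came from. We have not
determined the best coefficient of $L$ in (ii), which may depend on $w_3/w_2$
and on the algorithm. It would also be of interest to remove the factor
$\sqrt{\log n}$ by combining Lemma~\ref{lem:filter} with the estimator of
\cite{DKPP}.

\appendix

\section{Algorithms}\label{app:alg}

Both subroutines use the recursion of \cite{LRV}. We write $\Pi_V$ for the
orthogonal projection onto $V$.

\begin{algorithm}[H]
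\caption{HALVE}
\begin{algorithmic}[1]
\REQUIRE A Euclidean space $V$, and a rule producing a distribution on any
given subspace.
\STATE Let $\hat\nu=0$.
\WHILE{$d=\dim V>0$}
\STATE Let $P$ be the distribution on $V$ produced by the rule.
\STATE Let $W\subseteq V$ be spanned by eigenvectors for the
$\lceil d/2\rceil$ smallest eigenvalues of $\Cov P$.
\STATE Add $\Pi_W\mean P$ to $\hat\nu$, and replace $V$ by $V\cap W^\perp$.
\ENDWHILE
\STATE Return $\hat\nu$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{MEAN} runs HALVE on $\R^n$, which takes $r$ rounds. In each
round, project the next two batches onto $V$. Let $a$ be the coordinate-wise
median of the first, in an orthonormal basis of $V$ fixed beforehand. Let $P$
give each point $x$ of the second a mass proportional to
\[
\omega(x)=\exp\big(-\|x-a\|^2/(2ds^2)\big).
\]

\noindent\textbf{COV} has two branches. If $m<Kn^2\log n$ or $w\log n>2/K$,
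return $\hat\sigma^2I$, where $\hat\sigma$ is the length of the shortest
interval containing the first coordinates of at least half of the points.
Otherwise, put $q=\lfloor m/4\rfloor$, $k=\lceil(1-3w)q\rceil$, and
\[
Y_i=\tfrac12(x_{2i-1}-x_{2i})(x_{2i-1}-x_{2i})^T,\qquad 1\le i\le q,
\]
and run HALVE on the symmetric matrices with the Frobenius norm. In each round,
choose an index $i_0$ and a set $T$ of $k$ indices minimising
$\sum_{i\in T}\|\Pi_V(Y_i-Y_{i_0})\|_F^2$, by trying each $i_0$ with its $k$
nearest points. Let $P$ be the empirical distribution of $(\Pi_VY_i)_{i\in T}$.

\medskip
The spaces $W$ form an orthogonal decomposition. For any target $\nu$, then,
\begin{equation}\label{eq:pyth}
\|\hat\nu-\nu\|^2=\sum_{\text{rounds}}\|\Pi_W(\mean P-\nu)\|^2,
\end{equation}
and in both subroutines there are $O(\log n)$ rounds. Each term is bounded by
the following form of the trace argument of \cite{LRV}.

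\begin{lemma}\label{lem:half}
Let $P=(1-\theta)G+\theta Q$ be a mixture of finitely supported distributions
on $V$, with $\theta<1$ and $\Cov G\succeq\tau I$. Then $b=\mean P-\mean G$
satisfies
\[
bb^T\preceq\frac{\theta}{1-\theta}\big(\Cov P-(1-\theta)\tau I\big),\qquad
\|\Pi_Wb\|^2\le\frac{2\theta}{1-\theta}
\Big(\frac{\tr\Cov P}d-(1-\theta)\tau\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\theta>0$. The first claim follows from the identity
$\Cov P=(1-\theta)\Cov G+\theta\Cov Q+\frac{1-\theta}\theta bb^T$. In
particular, $A=\Cov P-(1-\theta)\tau I$ is positive semidefinite. At least
$d/2$ of its eigenvalues are no smaller than its norm on $W$, so this norm is at
most $2\tr A/d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Rescale so that $\|\Sigma\|=1$, and hence $s=\Theta(1)$. Fix a round and
condition on the labels and the earlier batches. Write $x,\mu,\Sigma$ for the
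points, mean, and covariance after projection onto $V\cong\R^d$. Thus
$\Sigma\preceq I$, with equality in the spherical case.

\emph{The median.} Let $\Phi$ be the standard normal distribution function and
fix $t\ge0$. By Hoeffding's inequality and $N\ge n/\xi^2$, w.h.p.\ the
following holds for every coordinate $i$. The first batch has at least
$(\Phi(t)-O(\xi))N$ points whose $i$th coordinate exceeds that of $\mu$ by at
most $t$, and at most $(1-\Phi(t)+\alpha+O(\xi))N$ other points. The former are
a majority once $2\Phi(t)-1>\alpha+O(\xi)$. For small $\xi_0$ the right side is
below $1-\gamma/4$, so some $t=O(\alpha+\xi)$ suffices. Together with the
symmetric lower bound, this gives
\[
\|a-\mu\|=O\big((\alpha+\xi)\sqrt d\big).
\]

\emph{The Gaussian points.} Now condition on $a$. Completing the square shows
that $\omega$ times the density of $\cN(\mu,\Sigma)$ is $Z$ times the density of
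$\cN(\mu',\Sigma')$, where
\[
\Sigma'=\Big(\Sigma^{-1}+\frac I{ds^2}\Big)^{-1}\preceq I,\qquad
\mu'=\mu+\frac{\Sigma'(a-\mu)}{ds^2},\qquad
Z\ge\exp\Big(-\frac{d+\|a-\mu\|^2}{2ds^2}\Big)=\Omega(1).
\]
The bound on $Z=\E\,\omega$ is Jensen's inequality. Note that
$\|\mu'-\mu\|=O(\alpha+\xi)$.

For a unit vector $v$ and $j=0,1,2$, the variable
$\omega(x)\langle v,x-\mu'\rangle^j$ has sub-exponential norm $O(1)$ under
$\cN(\mu,\Sigma)$. Its mean is $Z$, $0$, and $Zv^T\Sigma'v$, respectively.
Setting it to zero on deleted draws changes the mean by $O(\xi)$, by
Cauchy--Schwarz. By Bernstein's inequality \cite[Section~2.8]{Vershynin}, its
average over the $N$ draws of the second batch deviates from its mean by more
than $C\xi$ with probability at most $2e^{-\Omega(Cn)}$, for any $C\ge1$.
Take $C$ large and a union bound over a $\frac14$-net of at most $9^d$ unit
vectors. Such a net determines norms of vectors and of symmetric matrices up to
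a factor of $2$ \cite[Section~4.4]{Vershynin}. For small $\xi_0$, it follows
that w.h.p.\ the undeleted draws have total weight $(Z+O(\xi))N=\Omega(N)$, and
that their weighted empirical distribution $G$, with mean $g$, satisfies
\begin{equation}\label{eq:G}
\|g-\mu'\|=O(\xi),\qquad\|\Cov G-\Sigma'\|=O(\xi).
\end{equation}

\emph{The inserted points.} These have total weight at most $\alpha N$, so
$P=(1-\theta)G+\theta Q$ with $\theta/(1-\theta)=O(\alpha)$. Since
$\|a-g\|=O(\sqrt d)$, we have $\omega(x)\|x-g\|^j=O(d^{j/2})$ for $j=1,2$ and
\emph{every} $x\in V$. With $b=\mean P-g$, this gives
\[
\|b\|=O(\alpha\sqrt d),\qquad
\tr\Cov P\le\E_P\|x-g\|^2\le(1-\theta)\tr\Cov G+O(\alpha d).
\]
Let $\tau$ be the least eigenvalue of $\Cov G$. By Lemma~\ref{lem:half},
\[
\|\Pi_Wb\|^2=O(\alpha)\big(\alpha+d^{-1}\tr\Cov G-\tau\big).
\]
By \eqref{eq:G}, the bracket is always $O(1)$, so
$\|\Pi_Wb\|=O(\min\{\sqrt\alpha,\alpha\sqrt n\})$. In the spherical case
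$\Sigma'$ is a multiple of $I$, so the bracket is $O(\alpha+\xi)$ and
$\|\Pi_Wb\|=O(\alpha+\xi)$. Adding $\|g-\mu\|=O(\alpha+\xi)$ and applying
\eqref{eq:pyth} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

\emph{The first branch.} By (iii), this branch is reached only if
$\Sigma=\sigma^2I$. For an interval $U$, let $p(U)$ be the probability that the
first coordinate of $\cN(\mu_1,\Sigma)$ lies in $U$. By the Hoeffding and
Dvoretzky--Kiefer--Wolfowitz inequalities, w.h.p.\ every $U$ holds a fraction of
the first coordinates between $w_1p(U)-\gamma/8$ and $w_1p(U)+w+\gamma/8$.
Assumption~1 gives $w_1\ge\frac12+\frac\gamma4$. So some interval of length
$O(\sigma)$ holds half of them, while any interval that holds half has
$p(U)\ge\gamma/8$. Hence $\hat\sigma=\Theta(\sigma)$.

\emph{The second branch.} Here $m\ge Kn^2\log n$ and $\kappa^2w\log n\le2/K$,
whether or not $\Sigma$ is spherical. In particular, $w\le1/12$. A pair
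contains a label other than $1$ with probability at most $2w$, and
$wq=\Omega(K\log n)$ by (i). So w.h.p.\ at least $k$ pairs have both labels
equal to $1$. Condition on the labels, and let $J$ index the first $k$ such
pairs. For $i\in J$ we have $Y_i=\Sigma+\Sigma^{1/2}Z_i\Sigma^{1/2}$, where
$Z_i=z_iz_i^T-I$ and the $z_i\sim\cN(0,I)$ are independent. We claim that
w.h.p.
\begin{equation}\label{eq:Z}
\Big\|\frac1k\sum_{i\in J}Z_i\Big\|\le\frac12,\qquad
\frac1k\sum_{i\in J}\langle Z_i,A\rangle^2\le12\|A\|_F^2
\quad\text{for all symmetric }A.
\end{equation}
The first is the usual bound for a Gaussian sample covariance with
$k=\Omega(Kn)$ \cite[Section~4.6]{Vershynin}. For the second we use the matrix
Chernoff bound \cite[Theorem~1.1]{Tropp}: if $S$ is a sum of independent
positive semidefinite matrices of order at most $n^2$ and norm at most $B$,
then $\Pr(\|S\|\ge t)\le n^22^{-t/B}$ for $t\ge6\|\E S\|$. W.h.p.\ all
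$\|z_i\|^2$ are $O(n+\log k)$, so all $\|Z_i\|_F^2$ are at most some
$B=O(n^2+\log^2k)$. Apply the bound to the operators
$(Z_i\otimes Z_i)\mathbf 1\{\|Z_i\|_F^2\le B\}$. As
$\E\langle Z_i,A\rangle^2=2\|A\|_F^2$, we may take $t=12k$, and then
$t/B=\Omega(\sqrt K\log n)$. This proves \eqref{eq:Z}.

The rest is deterministic. In a given round, let $P_J$ and $G$ be the empirical
distributions of the $\Pi_VY_i$ over $J$ and over $T\cap J$. By \eqref{eq:Z},
$\|\Cov P_J\|\le12\|\Sigma\|^2$. Comparing the minimiser with the set $J$, and
averaging over centres in $J$, we get
\[
\tr\Cov P\le\frac1{k^2}\sum_{i,j\in J}\|\Pi_V(Y_i-Y_j)\|_F^2
=2\tr\Cov P_J\le24d\|\Sigma\|^2.
\]
Both $P$ and $P_J$ contain $G$ with weight $1-\theta$, where
$\theta\le(q-k)/k\le4w$. With $\tau=0$, apply the second claim of
Lemma~\ref{lem:half} to $P$ and the first to $P_J$. Together they give
$\|\Pi_W(\mean P-\mean P_J)\|_F^2=O(w)\|\Sigma\|^2$. By \eqref{eq:pyth},
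\[
\Big\|\hat\Sigma-\frac1k\sum_{i\in J}Y_i\Big\|_F
=O(\sqrt{w\log n})\,\|\Sigma\|\le\frac1{4\|\Sigma^{-1}\|}
\]
for large $K$. With the first part of \eqref{eq:Z}, this yields
$\frac14\Sigma\preceq\hat\Sigma\preceq2\Sigma$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Take $\mu_1=0$ and $\mu_2=\pm\sqrt\lambda\,e_1$, and let $\phi$ and $\phi_\pm$
be the corresponding Gaussian densities. We choose the noise so that $m$
independent samples from the two resulting densities $f_\pm$ are at total
variation distance $o(1)$. The proposition follows, since no point is at
distance less than $\sqrt\lambda$ from both values of $\mu_2$.

(a) Let $f_\pm=w_1\phi+w_2\phi_\pm+w_3\phi_\mp$. The distance is at most
$m(w_2-w_3)=O(w_2)$.

(b) As in sparse mixture detection \cite{DJ}, the part of the rare component
that lies under the dominant one is invisible, so the noise need only imitate
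the rest. Let $U$ be the disc of radius $R-0.1$ about $0$. As $R\to\infty$,
$\int_U\phi_\pm\to\Phi(-1.2)>0.11$. So eventually $w_2\phi_\mp\mathbf 1_{U^c}$
has mass less than $w_3$. With $c\ge0$ the missing mass, the densities
\[
f_\pm=w_1\phi+w_2\phi_\pm+\big(w_2\phi_\mp\mathbf 1_{U^c}+c\phi\big)
\]
are valid instances, and they agree outside $U$. On $U$,
\[
\frac{w_2\phi_\pm}{w_1\phi}
\le\exp\Big(-\frac{R^2}2+(R-0.1)(R+1.1)-\frac{(R+1.1)^2}2\Big)\le e^{-R/10}.
\]
Therefore
\[
\chi^2:=\int\frac{(f_+-f_-)^2}{f_-}
\le\int_U\frac{w_2^2(\phi_+^2+\phi_-^2)}{w_1\phi}
\le2w_2e^{-R/10}=o(1/m).
\]
The distance between the two samples is at most
$\frac12\sqrt{(1+\chi^2)^m-1}=o(1)$. \qed

\end{document}
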